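# Chance-Level Rankings at the Optimum of Relaxed NDCG

Claude

*Autonomous unpublished manuscript*

## Abstract

DearICL selects demonstrations for in-context learning by reading a top-$m$ set of arms off a surrogate trained with the PiRank relaxation of NDCG. We ask which set this gives when rewards are exact and the loss is fully optimized. With the standard discount, the set is wrong by a constant fraction at every temperature. Suppose that $b$ of $K$ arms are bad, with $b\to\infty$ and $b/K\to0$. We find the optimal value with its sharp constant and prove that **every** near-optimal score vector has **AUC tending to 1/2**. For the discount $x^{-\nu}$, the limit is $(1+\nu)/(2+\nu)$ when $\nu<1$, and it jumps to $1$ when $\nu>1$. We also prove a constant-fraction ranking error for other proportions of good arms, for graded rewards and for truncated NDCG. The cause is that an arm placed next to a large block of tied scores almost disappears from the soft permutation matrix.

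## 1 Introduction

DearICL (Venktesh V et al., 2026) treats each subset of demonstrations as a bandit arm. An outer loop keeps the $m$ arms that a neural surrogate scores highest. An inner loop fits that surrogate with the relaxed NDCG loss of PiRank (Swezey et al., 2021). The design presumes that lowering the inner loss brings the best arms to the top. Its analysis bounds the Lipschitz constant of the loss, but does not examine where the loss is minimized.

We study this in the most favourable setting: *with exact rewards and a surrogate that can output any scores, which arms are in the top $m$ at the optimum?*

The relaxation is usually justified by its convergence to NDCG as the temperature $\tau$ tends to zero. However, that limit holds for fixed scores. The loss depends only on the scores divided by $\tau$, so the optimal rankings are the same at every temperature. We prove three facts about them.

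- When bad arms form a small fraction of a long list, the optimum orders good–bad pairs **no better than chance**. Over a wide range of sizes, it scatters the bad arms uniformly through the list.
- In this regime there is a **phase transition** at the Zipfian discount $1/x$.
- Whenever $m$ and $K-m$ are both large, the predicted top-$m$ set contains $\Omega(\min(m,K-m))$ bad arms. This is the **largest possible order**.

## 2 Related Works

**Differentiable sorting.** NeuralSort (Grover et al., 2019) relaxes a permutation matrix to a row-stochastic matrix, and it is part of current libraries (Paulus et al., 2026). Swezey et al. (2021) insert it into NDCG and prove convergence as $\tau\to0$. The closest work to ours is by Pobrotyn and Białobrzeski (2021). They observe that the columns need not sum to one, so that a gain can be overcounted. They illustrate this on five items, discuss it as a hazard for gradient descent, and correct it by Sinkhorn scaling. That observation is our starting point. We know of no earlier result on the optimal value of the uncorrected loss or on the rankings that approach it.

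**Consistency in learning to rank.** Duchi et al. (2010), Ravikumar et al. (2011) and Calauzènes et al. (2012) study surrogates that fail because of how they aggregate random labels. The failure here needs no label noise and affects every long list with the stated reward profile. Wang et al. (2013) show that $1/x$ is the critical discount for the ability of NDCG to distinguish rankers. The discounts they find suitable, namely the logarithmic one and $x^{-\nu}$ with $\nu<1$, are those for which Theorem 3.2 shows failure.

**Tools.** We use three standard ideas: covering by intervals, the bathtub principle (Lieb and Loss, 2001), and likelihood-ratio ordering.

## 3 Methods

### 3.1 Problem Definition

There are $K$ arms with gains $r_j\in[0,1]$ and scores $\hat\rho_j\in\mathbb R$. The NeuralSort matrix assigns arm $j$ to rank $x$ with weight
$$P_{xj}=\operatorname{softmax}_j\Big[\Big((K+1-2x)\hat\rho_j-\sum_i|\hat\rho_j-\hat\rho_i|\Big)\Big/\tau\Big].$$
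The relaxed DCG and the loss are
$$F=\sum_x d_x\sum_jP_{xj}r_j,\qquad \mathcal L=-F/\mathrm{IDCG},$$
where IDCG is the ordinary DCG of the correct ranking. The discount is $d_x=1/f(x)$. We take either the *standard* choice $f(x)=\log_2(1+x)$, or $f(x)=x^\nu$ with $\nu>0$ fixed. A cutoff $k$ sets $d_x=0$ for $x>k$. There is no cutoff unless we say so.

We number the arms by position, so that $\hat\rho_1\ge\dots\ge\hat\rho_K$. All results hold for every way of breaking ties, including the most favourable one.

In a *binary instance*, $m$ good arms have gain $1$ and $b=K-m$ bad arms have gain $0$. Put $\beta=b/K$. Rows of $P$ sum to one, so minimizing $\mathcal L$ means minimizing the *exposure*
$$E=\sum_xd_x\sum_{j\text{ bad}}P_{xj}.$$
Let $E^*=\inf E$ and $F^*=\sup F$, over all scores. The AUC is the fraction of good–bad pairs in which the good arm comes first.

### 3.2 Hiding Arms Next to a Tied Block

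Put $\sigma_j=-2\hat\rho_j/\tau$, and call $\mu_l=\sigma_{l+1}-\sigma_l\ge0$ the *gaps*. Subtracting adjacent logits gives
$$P_{x,l+1}/P_{x,l}=\exp\big((x-l-\tfrac12)\mu_l\big).\tag{1}$$

Suppose there is a single bad arm. Rank it **first**, take $\mu_1=\ln3$, and tie all the good arms. By (1),
$$E\le\frac1{K-1}\sum_{x\ge1}3^{3/2-x}=\frac{3\sqrt3}{2(K-1)}.$$
For $K\ge10$ this is less than $1/\log_2(1+K)$, the exposure under an exact, correct sort. So ranking the only bad arm first can give a standard relaxed NDCG above one.

Many bad arms can be hidden together in a *ramp* of growing gaps beside a tied block. The cost is quadratic in the length of the ramp, and a block has two sides. It therefore pays to place half of the bad arms **above** the block. Our main task is to show that no arrangement of scores beats such blocks.

### 3.3 Theoretical Bounds

Let
$$\kappa=\min_{0<v<2}\frac{e^v}{v(2-v)}=\frac{e^{2-\sqrt2}}{2\sqrt2-2}\approx2.168.$$
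The minimum is attained at $u=2-\sqrt2$. Implied constants may depend on $\nu$.

**Theorem 3.1 (Optimal value).** *For binary instances with $b\to\infty$ and $\beta\to0$,*
$$E^*=\big(1+O(\beta^{1/25}+b^{-1/2})\big)\frac{\kappa b^2}{T^*},\qquad T^*=\max\Big\{2\int_0^Kf,\ Kf(K)\Big\}.$$

**Theorem 3.2 (Optimal rankings).** *For scores on a binary instance, let*
$$\theta=(E/E^*-1)+\beta^{1/25}+b^{-1/2},$$
*and suppose that $\theta\to0$.*

1. *For the standard discount,*
$$\mathrm{AUC}=\tfrac12+O(\sqrt\theta+1/\log K).$$
*If also $\theta\log K\to0$, the empirical law of $j/K$ over the bad arms converges to the uniform law on $[0,1]$.*
2. *For $0<\nu<1$, that law converges to the one with density $(1+\nu)z^\nu$, and $\mathrm{AUC}\to(1+\nu)/(2+\nu)$.*
3. *For $\nu>1$, $\mathrm{AUC}\to1$.*

**Proof structure.** Appendix A gives the construction. Appendix B shows that, for arbitrary scores, the hidden arms fall into short groups. A group that hides $n$ arms while seeing $Z$ neighbours costs at least about $\kappa n^2/Z$, and it cannot see past the adjacent groups. Summing over groups produces the trapezoid rule for $\int f$. Fine partitions are best when $f$ is concave and the coarsest is best when $f$ is convex, which explains the transition.

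**Theorem 3.3 (General gains and cutoffs).** *For each $a\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Use the standard discount with cutoff $k\le K$. Let $r_1^*\ge\dots\ge r_K^*$ be the sorted gains, and let $N=\sum_jr_j^*\ge N_0$. Suppose that $r^*_j=0$ for $j>k$ and that*
$$r^*_{\lceil aN\rceil}\ge r^*_{k+1-\lceil aN\rceil}+a.$$
*Then every score vector with $\mathcal L\le\inf\mathcal L+c$ ranks the arms so that $\sum_j|r_j-r_j^*|\ge cN$.*

**Corollary 3.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. On a binary instance with the standard discount and $\min(m,K-m)\ge n_0$, all scores sufficiently close to optimal put at least $c\min(m,K-m)$ bad arms in the top $m$.*

Both are proved in Appendix C, by moving the worst arms of a correct ranking to the top.

## 4 Results

**RQ1: Is the failure confined to special instances or to exact optima?** No. With $k=K$, the hypothesis of Theorem 3.3 holds with probability tending to one for independent gains from any fixed nondegenerate law on $[0,1]$. The tolerance $c$ does not shrink with $K$. The same is true in Theorem 3.2(1) for fixed small $\beta$, since $E^*/\mathrm{IDCG}=\Theta(\beta^2)$.

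**RQ2: How wrong can the top-$m$ set be?** Take the standard discount and $(\log K)^3\le b\le K/(\log K)^{26}$. Sufficiently good scores then satisfy $\theta\log K\to0$. Their top-$m$ set contains **all but $o(b)$ of the bad arms**, as a random set of $m$ arms would.

**RQ3: What removes the failure?** For binary gains and a cutoff $k\le m$, we have $F\le\mathrm{IDCG}$, so the correct ranking with growing gaps approaches the optimum. Theorem 3.3 shows that this fails for large $m$ as soon as $k\ge(1+a)m$. A doubly stochastic relaxation satisfies $F\le\mathrm{IDCG}$ for all gains, by Birkhoff's theorem. Sinkhorn scaling therefore changes the optimum itself, beyond its effect on gradients.

## 5 Conclusion

On long lists, top-$m$ identification and the standard PiRank loss have different optima. The loss rewards hiding bad arms beside ties, and when bad arms are a small minority its optimum has chance-level AUC. A guarantee for a bandit built on this loss must use the limits of the model or optimizer, or else change the loss.

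## 6 Limitations

Our results are asymptotic, and their constants are not optimized. They concern unrestricted scores, so they make no prediction about the DearICL experiments, which use short lists and one training epoch per round. We determine the AUC only for small $\beta$. In that regime every ranking has standard NDCG close to one, which is why we measure error by AUC and by the top-$m$ set. We do not treat the divide-and-conquer variant of PiRank.

## A Upper Bound for Theorem 3.1

**Notation and setup.** Let $C_j=\sum_xP_{xj}$. For $p\le j$, put $s_i=\sigma_i-\sigma_p$. Multiplying the ratios (1) gives
$$\frac{P_{xj}}{P_{xp}}=\exp\Big(\sum_{p\le i<j}s_i+(x-j+\tfrac12)s_j\Big).\tag{2}$$
Formula (1) is symmetric under reversing the list. If one gap tends to infinity, $P$ tends to the block-diagonal matrix formed from the NeuralSort matrices of the two parts. We may therefore concatenate independent blocks.

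**Lemma A.1 (Ramp).** *Suppose a block ends with $n$ tied arms followed by $\ell$ arms, whose $\sigma$-values exceed the tied value by $u/\ell,\,u/(\ell-1),\dots,u/1$. The column sums of these $\ell$ arms total at most $\kappa(\ell+1)^2/n$. Rows at distance at least $L$ from the last row contribute at most $e^{-uL/\ell}$ times this bound.*

*Proof.* Let $p$ be the last tied position, so that $P_{xp}\le1/n$. Take the arm $j$ with $s_j=u/z$. Then $\sum_{p\le i<j}s_i\le u\ln(\ell/z)$, and every row satisfies $x-j\le z-1$. Summing the geometric series in (2) gives
$$C_j\le\frac{(\ell/z)^ue^u}{2n\sinh(u/2z)}\le\frac{e^u\ell^uz^{1-u}}{un}.$$
Now use $\sum_{z\le\ell}z^{1-u}\le(\ell+1)^{2-u}/(2-u)$. Each series has ratio at most $e^{-u/\ell}$, which gives the second claim. ∎

**Concave $f$.** Let $g=\lfloor\sqrt b\rfloor$ and $f_i=f(iK/g)$. Then
$$\Sigma:=\sum_{i<g}f_i\ge\big(1-O(1/g)\big)\frac gK\int_0^Kf.$$
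For $0\le i<g$, let block $i$ occupy the positions in $(iK/g,(i+1)K/g]$. Give it $b_i$ bad arms, where $|b_i-bf_i/\Sigma|<1$ and $\sum b_i=b$. In particular $b_0=0$.

Each block has $(1-O(\beta))K/g$ good arms. Tie them, and split the bad arms as evenly as possible between a ramp above and a ramp below. Lemma A.1 gives
$$E^*\le(1+O(\beta))\frac{\kappa g}{2K}\sum_{i=1}^{g-1}\frac{(bf_i/\Sigma+4)^2}{f_i}.$$
Since $f_i\ge(i/g)f(K)$, the sum is $(1+O(b^{-1/2}))b^2/\Sigma$. This is the required bound with $T^*=2\int_0^K f$.

**The case $\nu>1$.** Put $L=\lceil\sqrt\beta K\rceil$ good arms in a first block. In a second block, tie the other good arms and follow them by a ramp of all $b$ bad arms. The last $L$ rows have discount $(1+O(\sqrt\beta))d_K$. The other rows of this block have discount at most $\beta^{-\nu/2}d_K$, and Lemma A.1 damps them by $e^{-u/\sqrt\beta}$. Hence
$$E^*\le\big(1+O(\sqrt\beta+1/b)\big)\frac{\kappa b^2}{Kf(K)}.\qquad∎$$

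## B Lower Bound and Proof for Theorem 3.2

**Notation and setup.** Fix arbitrary scores, and define
$$D(x,y)=\sum_{\min(x,y)\le l<\max(x,y)}|x-l-\tfrac12|\,\mu_l,\qquad Z_x=\sum_ye^{-D(x,y)}.$$
By (1), $P_{xy}=e^{-D(x,y)}/Z_x$. If $p$ lies between $x$ and $y$, comparing terms gives
$$D(x,y)\ge D(x,p)+D(p,y).\tag{3}$$

For an interval $W$ of positions, let
$$D(W,y)=\min_{x\in W}D(x,y),\qquad Z(W)=\sum_{y=1}^Ke^{-D(W,y)}.$$
The minimum is attained at the point of $W$ nearest to $y$. The quantity $Z(W)$ is the effective number of arms seen from $W$. It increases with $W$ and is at most $K$.

Call $[p,q]$ *$t$-opaque* if $D(p,q)\ge t$ and $D(q,p)\ge t$. By (3), any interval containing a $t$-opaque interval is $t$-opaque.

Fix a small $\varepsilon>0$, and call position $j$ *light* if $C_j\le\varepsilon$.

### B.1 Light Positions Form Short Groups

Call a subinterval of an interval $I$ *admissible* if it is $1$-opaque or contains an endpoint of $I$.

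**Lemma B.1.** *Disjoint admissible subintervals of $I$ satisfy $\sum Z(W)\le7Z(I)$. Consequently, admissible subintervals that each satisfy $|W|\le3\eta Z(W)$ cover at most $42\eta Z(I)$ positions.*

*Proof.* Fix $y$. At most three of the disjoint intervals contain $y$ or an endpoint of $I$. The rest are $1$-opaque. By (3), the $i$-th of these on either side of $y$ has $D(W,y)\ge D(I,y)+i-1$. Thus
$$\sum_We^{-D(W,y)}\le\Big(3+\frac2{1-1/e}\Big)e^{-D(I,y)}\le7e^{-D(I,y)}.$$
Sum over $y$. For the second claim, a minimal subcover by intervals splits into two families, each consisting of disjoint intervals. ∎

Let $\eta\ge6\varepsilon$ and let $j\in I$ be light. Its *window* is $W=[j-R,j+R]\cap I$, where $R$ is the least nonnegative integer with $R\ge\eta Z(W)$.

**Lemma B.2.** *The window satisfies $|W|\le3\eta Z(W)$. It contains an endpoint of $I$ or is $(\eta/(3\varepsilon)-1)$-opaque.*

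*Proof.* We have $Z(W)\ge Z_j=1/P_{jj}\ge1/\varepsilon$. Minimality gives $R<\eta Z(W)+1$, and the length bound follows.

Suppose $W$ contains no endpoint of $I$. Let $L=\lceil2\varepsilon Z(W)\rceil$, so that $L\le3\varepsilon R/\eta\le R/2$. If $\sigma_{j+L}-\sigma_{j-L}<1/L$, then $D(x,j)\le1$ whenever $|x-j|\le L$. This gives $C_j\ge2L/(eZ(W))>\varepsilon$, a contradiction. So these gaps total at least $1/L$. They lie at distance at least $R-L$ from both ends of $W$, which is therefore $(R/L-1)$-opaque. ∎

Taking $\eta=6\varepsilon$ in the two lemmas shows that
$$\text{every interval }I\text{ has at most }252\,\varepsilon Z(I)\text{ light positions.}\tag{4}$$

From now on, take $I=[1,K]$ and $\eta=\varepsilon^{4/5}$. A *group* is a maximal interval in the union of the windows of all light positions. Applying Lemma B.1 inside a group $J$ gives
$$|J|\le42\eta Z(J).\tag{5}$$
For small $\varepsilon$, every group containing neither $1$ nor $K$ is $\ln(1/\eta)$-opaque.

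### B.2 The Cost of One Group

Let $s>0$. Write $z=n+\omega$ with $n$ a nonnegative integer and $0\le\omega\le1$. Define
$$G(z,s)=e^{s/2}\Big(\sum_{i=-\infty}^{n-1}e^{is}+\omega e^{ns}\Big)=\frac{e^{ns}(1-\omega+\omega e^s)}{2\sinh(s/2)},$$
which increases with $z$.

**Lemma B.3.** *If $z\ge1$, then $G(z,s)\ge\kappa z^2-\kappa e^s(z-1)^2$. If $0\le z\le1$, then $G(z,s)\ge\kappa z$.*

*Proof.* Let $z\ge1$ and $t=s/2$. By convexity, $G\ge e^{2zt}/(2\sinh t)$. We may assume that the claimed lower bound is positive, so that $z-1<1/(e^t-1)$.

Put $y=e^{-t}-2(z-1)\sinh t$. Expanding, and then using the definition of $\kappa$ with $v=1-y$, gives
$$2\kappa\sinh t\,\big(z^2-e^s(z-1)^2\big)=\kappa e^t(1-y^2)\le e^{t+1-y}.$$
It remains to show $t+1-y\le2zt$, which is equivalent to
$$2(z-1)(\sinh t-t)\le t-1+e^{-t}.$$
This follows from the bound on $z-1$ and the identity
$$(e^t-1)(t-1+e^{-t})-2(\sinh t-t)=t(e^t+1)-2(e^t-1),$$
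whose right side is nonnegative because $\tanh(t/2)\le t/2$.

For $z\le1$, we have $G(z,s)\ge zG(1,s)\ge\kappa z$. ∎

**Lemma B.4.** *Let $S_0$ be a set of light positions in a group $J$. There is a real $n\in[0,|S_0|]$ with $|S_0|-n=O(\varepsilon^{11/10}Z(J))$ and*
$$\sum_{j\in S_0}\sum_{x\in J}P_{xj}\ge(1-\varepsilon^{1/10})\frac{\kappa n^2}{Z(J)}.$$

*Proof.* Write $J=[p,q]$, $Z=Z(J)$, $\gamma=\varepsilon^{1/10}$ and $\delta=\varepsilon^{1/2}$. For $x\in J$, put
$$A_x=\sum_{y<p}e^{-D(x,y)},\qquad B_x=\sum_{y>q}e^{-D(x,y)}.$$
Then $A_x$ is nonincreasing, $B_x$ is nondecreasing, and $A_p+B_q\le Z$.

**Step 1: Discard positions that see few arms.** The positions with $\max(A_x,B_x)<\gamma Z$ form an interval $Q$, and $Z(Q)\le2\gamma Z+|J|$. By (4) and (5), $Q$ has $O(\varepsilon\gamma Z)$ light positions. Let $S=S_0\setminus Q$.

**Step 2: Assign positions to the two sides.** Row $x$ gives total weight $\pi_x=A_x/Z_x$ to the arms before $J$. Put
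$$h=\sum_{x\in J}\pi_x,\qquad\omega_x=\min\{1,(h-x+p)_+\}.$$
Thus $\omega$ packs the mass $h$ at the start of $J$. Define $h'$ and $\omega'$ symmetrically from $B_x/Z_x$, packed at the end. Since $h+h'\le|J|$, we have $\omega_x+\omega'_x\le1$. Let
$$n_-=\sum_{j\in S}\omega_j,\qquad n_+=\sum_{j\in S}\omega'_j,\qquad n=n_-+n_+.$$

Suppose first that $Z_x\ge\delta Z$ throughout $J$. Then
$$|S|-n\le|J|-h-h'=\sum_{x,j\in J}P_{xj}\le\frac{|J|^2}{\delta Z}=O(\varepsilon^{11/10}Z).$$

Otherwise some $x_*\in J$ has $Z_{x_*}<\delta Z$. The initial segment $J_-=\{x\in J:A_x\ge\gamma Z\}$ lies before $x_*$. On it, $B_x\le\delta Z$, and so
$$1-\pi_x\le\frac{\delta Z+|J|}{\gamma Z}=O(\delta/\gamma).$$
Therefore
$$\sum_{x\in J_-}(1-\omega_x)=(|J_-|-h)_+=O(\delta|J|/\gamma)=O(\varepsilon^{6/5}Z).$$
The same holds for $\omega'$ on $J_+=\{x\in J:B_x\ge\gamma Z\}$, and $S\subseteq J_-\cup J_+$. In both cases $n$ has the claimed size.

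**Step 3: Bound one column.** Take $j\in S$ with $\omega_j>0$, which forces $p>1$. By (3), $\pi_x\le A_pP_{xp}$ for $x\in J$. Put $s_i=\sigma_i-\sigma_p$ and $V_j=\exp(\sum_{i\in S,\,i<j}s_i)\ge1$. Then (2) gives
$$\sum_{x\in J}P_{xj}\ge\frac{V_j}{A_p}\sum_{x\in J}\pi_xe^{(x-j+1/2)s_j}\ge\frac{V_j}{A_p}\sum_{x\in J}\omega_xe^{(x-j+1/2)s_j}.\tag{6}$$
The second inequality is the bathtub principle. The coefficients are nondecreasing in $x$, so among weights in $[0,1]$ with total $h$, the packed weights give the least sum.

The window of $j$ lies in $J$ and $p>1$, so $j-p\ge\eta Z_j\ge\eta\gamma Z$. Also $\omega_x=1$ for $p\le x<j$. Hence (6) gives
$$\varepsilon\ge C_j\ge\eta\gamma\, e^{-(j-p)s_j}.$$
So $e^{-(j-p)s_j}\le\gamma$, and in particular $s_j>0$. The rows $p\le x<j$ thus supply at least a fraction $1-\gamma$ of the full geometric series over $x<j$.

Let $z_j=\sum_{i\in S,\,i\ge j}\omega_i$. Since $G$ increases in its first argument,
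$$\sum_{x\in J}P_{xj}\ge(1-\gamma)\frac{V_j\,G(z_j,s_j)}{A_p}.$$

**Step 4: Telescope.** Either $\omega_j=1$ and $z_j\ge1$, or $z_j=\omega_j<1$. In both cases Lemma B.3 gives
$$\omega_jG(z_j,s_j)\ge\kappa z_j^2-\kappa e^{s_j}(z_j-\omega_j)^2.$$
Multiply by $V_j$ and sum over $j$. The right side telescopes to $\kappa n_-^2$, so
$$\sum_{j\in S}\omega_j\sum_{x\in J}P_{xj}\ge(1-\gamma)\frac{\kappa n_-^2}{A_p}.$$
Add the mirrored inequality, and use $n_-^2/A_p+n_+^2/B_q\ge n^2/Z$, with the convention $0/0=0$. ∎

### B.3 Summing over Groups

Take $\varepsilon=\beta^{19/20}$, and consider any scores with $E=O(b^2/(Kf(K)))$. By Appendix A, this includes all near-optimal scores. At most $Ef(K)/\varepsilon=O(\beta^{1/20}b)$ bad arms are not light.

Let the groups be $J_1<\dots<J_g$, and put $q_i=\max J_i$. Set $q_{-1}=q_0=0$ and $q_{g+1}=q_{g+2}=K$. For $0\le i\le g+1$, let $w_i=q_{i+1}-q_{i-1}$. Then
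$$\sum_iw_i=2K,\qquad\sum_iw_iq_i=K^2,\tag{7}$$
and
$$T:=\sum_iw_if(q_i)=\sum_{i=0}^g(q_{i+1}-q_i)\big(f(q_i)+f(q_{i+1})\big)$$
is twice a trapezoid sum. Since $f$ is increasing, vanishes at $0$, and is concave or convex, we have $\int_0^Kf\le T\le T^*$.

Put $Z(J_0)=Z(J_{g+1})=0$. We claim that
$$Z(J_i)\le w_i+43\eta\big(Z(J_{i-1})+Z(J_{i+1})\big).\tag{8}$$
The positions in $(q_{i-1},q_{i+1}]$ contribute at most $w_i$. Those in $J_{i-1}$ contribute at most $42\eta Z(J_{i-1})$, by (5). If there are positions beyond a neighbouring group $J$, then $J$ is $\ln(1/\eta)$-opaque, and by (3) they contribute at most $\eta Z(J)$. This proves (8).

Lemma B.1 gives $\sum_iZ(J_i)\le7K$. Hence the weights $\lambda_i=\max\{w_i,Z(J_i)\}f(q_i)$ have total $\Lambda=(1+O(\eta))T$.

Apply Lemma B.4 to the light bad arms of each group. This gives numbers $n_i$, and we put $n_0=n_{g+1}=0$. Their total is
$$n=b-O(\beta^{1/20}b+\varepsilon^{11/10}K)=\big(1-O(\beta^{1/25})\big)b.$$
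Every row in $J_i$ has discount at least $1/f(q_i)$. With $\Delta=\sum_i|n_i/n-\lambda_i/\Lambda|$, Cauchy–Schwarz gives
$$E\ge(1-\varepsilon^{1/10})\,\kappa\sum_i\frac{n_i^2}{\lambda_i}\ge\big(1-O(\beta^{1/25})\big)(1+\Delta^2)\frac{\kappa b^2}{T}.\tag{9}$$
Since $T\le T^*$, this completes the proof of Theorem 3.1. ∎

### B.4 Locating the Bad Arms

Comparing (9) with Theorem 3.1 gives $T\ge(1-O(\theta))T^*$ and $\Delta=O(\sqrt\theta)$. Groups have length $O(\eta K)$. So for every $1$-Lipschitz $\phi:[0,1]\to[0,1]$,
$$\frac1b\sum_{j\text{ bad}}\phi(j/K)=\sum_i\frac{w_if(q_i)}T\phi(q_i/K)+O(\sqrt\theta).\tag{10}$$
Counting the good arms ahead of each bad arm gives
$$\mathrm{AUC}=\frac1b\sum_{j\text{ bad}}\frac jK+O(\beta).$$
Let $\ell=\max_i(q_{i+1}-q_i)$. For concave $f$, the trapezoid error on the longest interval gives
$$T^*-T\ge\frac{\ell^3}6\inf_{(0,K]}|f''|.\tag{11}$$

**Standard discount.** Here $T^*=2Kf(K)(1-O(1/\log K))$. Hence
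$$\sum_iw_i|f(K)-f(q_i)|=2Kf(K)-T=O(\theta+1/\log K)\,Kf(K).$$
We may therefore replace the weights in (10) by $w_i/(2K)$, at a cost of $O(\theta+1/\log K)$. By (7), the mean of $q_i/K$ under these weights is exactly $1/2$.

If $\theta\log K\to0$, then $T^*-T=o(K)$, and (11) gives $\ell=o(K)$. The right side of (10) then converges to $\int_0^1\phi$.

**The case $\nu<1$.** Again (11) gives $\ell=o(K)$. The right side of (10) converges to $\int_0^1(1+\nu)z^\nu\phi(z)\,dz$.

**The case $\nu>1$.** Refining a partition lowers the trapezoid sum of a convex function. So for each $z=q_i/K$ we have $T/T^*\le1-z+z^\nu$. Every $q_i/K$ is therefore within $o(1)$ of $0$ or $1$, uniformly in $i$. Those near $0$ have total weight $o(1)$ in (10), so $\mathrm{AUC}\to1$. ∎

## C Proofs for Theorem 3.3 and Corollary 3.4

**Lemma C.1.** *Every column sum satisfies $C_j\le13$.*

*Proof.* Let $R$ be the largest integer with $0\le R\le K-j$ and $R(\sigma_{j+R}-\sigma_j)\le1$. For $x\ge j$ and $j\le y\le j+R$, formula (1) gives $P_{xy}\ge P_{xj}/e$. So $P_{xj}\le e/(R+1)$, and the rows $j,\dots,j+2R+1$ contribute at most $2e$.

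For a later row $x$, put $y=j+R+1$. The row is nondecreasing up to position $x$, so $P_{xy}\le1/(R+1)$. By maximality of $R$, we also have $P_{xj}\le e^{-(x-y)/(R+1)}P_{xy}$. These rows contribute at most $1$. By symmetry, $C_j\le4e+2<13$. ∎

**Notation and setup.** Write $d(y)=1/\log_2(1+y)$ and $U=Nd(N)$. Asymptotics are as $N\to\infty$, uniformly over instances. We use
$$\sum_{x\le y}d(x)\sim yd(y),\qquad d(\alpha y)\sim d(y)\ \text{ for fixed }\alpha>0.$$
In particular $\mathrm{IDCG}\le2U$.

Call the scores *correct* if $r_1\ge\dots\ge r_K$. For correct scores, the row values $v_x=\sum_jP_{xj}r_j$ have two properties.

- They are nonincreasing. Each ratio (1) increases with $x$, and increasing all adjacent ratios of a distribution lowers the mean of a nonincreasing function.
- They satisfy $v_x\le N/x$. Row $x$ is nondecreasing on $[1,x]$, so its conditional mean gain there is at most $N/x$. All later gains are also at most $N/x$.

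**Lemma C.2.** *For each $\xi\in(0,a]$ there is $c(\xi)>0$ such that the following holds for large $N$. Suppose the scores are correct and $v=v_{\lceil\xi N\rceil}$ satisfies*
$$v\ge(1+\xi)N/k,\qquad d(N/v)\ge\xi d(N).\tag{12}$$
*Then $F\le F^*-c(\xi)U$.*

*Proof.* **Step 1: Choose the scale.** Put $\lambda=a\xi/36$, $\zeta=\lambda\xi^2/20$ and $t_i=\lfloor\zeta^i\lceil\xi N\rceil\rfloor$. Some $i$ with $0\le i<\lceil1/\zeta\rceil$ has $v_{t_{i+1}}-v_{t_i}\le\zeta$. Let $t=t_i$. Then $t=\Theta(N)$, $r_t\ge a$, $v_t\ge v$, and
$$\sum_{x\le t}d_x(v_x-v_t)\le(2\zeta+o(1))\,t\,d(N).\tag{13}$$
Let $\ell=\lfloor\lambda t/v_t\rfloor$ and $M=\lceil(1+\xi)N/v_t\rceil\le k$. We have $M-\ell\ge(1+\xi/2)N/v_t\ge t$, and so
$$v_t-v_{M-\ell+1}\ge\xi v_t/3.$$
Also $M/\ell$ is bounded, so $d(\ell)\sim d(M)$. By (12), $d(M)\ge(\xi-o(1))d(N)$.

**Step 2: Move the worst arms to the top.** Tie the first $t$ arms by setting their gaps to zero. Move the last $\ell$ arms to the top, tied with each other and followed by a gap of $1/\ell$. Keep all other gaps.

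Condition the new row $x$ on the unmoved arms, and let $w$ be its mean gain. By (1), its adjacent ratios are at most those of the old row $x'=\max(x-\ell,t)$. It also omits the worst arms. Hence $w\ge v_{x'}$.

Each of the $t$ tied arms has conditional weight at most $w/(at)$. The moved arms together weigh $H_x=e\ell\,e^{-(x-1/2)/\ell}$ times as much as one of them. The new row value is therefore at least
$$\frac{w}{1+H_xw/(at)}\ge\frac{v_{x'}}{1+H_xv_{x'}/(at)}\ge v_{x'}-\frac{H_xv_t^2}{at}.$$

**Step 3: Compare the values.** Since $H_x\le e\ell$ and $\sum_xH_x\le e\ell^2$, we have $\sum_xd_xH_x\le3\ell^2d(\ell)$ for large $N$. The terms involving $H_x$ thus cost at most
$$3\lambda^2t\,d(\ell)/a=\lambda\xi\,t\,d(\ell)/12.$$
Replacing $v_x$ by $v_{x'}$ in the rows $x\le t$ costs at most (13). In the rows $x>t$ it is always a gain, and these gains total at least
$$d(M)\sum_{x=t+1}^M(v_{x'}-v_x)\ge d(M)\,\ell\,(v_t-v_{M-\ell+1})\ge(\lambda\xi/3-o(1))\,t\,d(M).$$
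Altogether,
$$F^*-F\ge\big(\lambda\xi^2/4-\lambda\xi^2/10-o(1)\big)\,t\,d(N).\qquad∎$$

**Proof of Theorem 3.3.** First take correct scores with all gaps tending to infinity, and let $\xi=a^2/3$. Then $F\to\mathrm{IDCG}$ and $v\to r^*_{\lceil\xi N\rceil}\ge a$. The hypothesis on the gains gives
$$N\le k\,r^*_{\lceil\xi N\rceil}+\xi N-a^2N.$$
So (12) eventually holds, and $F^*\ge\mathrm{IDCG}+c_0U$ for some $c_0>0$.

Next take any correct scores with $F\ge\mathrm{IDCG}+c_0U/2$, and let $\xi=\min(a,c_0/60)$. The first $\lceil\xi N\rceil$ rows contribute at most $2\xi U$. Hence
$$X:=\sum_{x>\lceil\xi N\rceil}d_xv_x\ge\mathrm{IDCG}+c_0U/4\ge(1+c_0/8)\,\mathrm{IDCG}.$$
We have $X\le v\sum_xd_x$, while Chebyshev's sum inequality gives $\mathrm{IDCG}\ge(N/k)\sum_xd_x$. This proves the first condition in (12). For the second, Lemma C.1 gives
$$c_0U/4\le X\le v\sum_{x\le N/v}d(x)+d(N/v)\sum_xv_x\le15N\,d(N/v).$$
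So Lemma C.2 applies. All other correct scores have $F\le F^*-c_0U/2$. Thus there is $c_1>0$ such that every correct score vector has $F\le F^*-c_1U$.

Finally, take arbitrary scores with $\sum_j|r_j-r_j^*|<cN$. Reassign the same score values to the arms in the correct order. By Lemma C.1, this changes $F$ by at most
$$13\,d(N)\sum_j|r_j-r_j^*|+\sum_{x\le N}\big(d(x)-d(N)\big)\le(13c+o(1))U.$$
Hence $\mathcal L-\inf\mathcal L\ge(c_1-13c-o(1))/2$. For $c=c_1/16$ and large $N$, this exceeds $c$. ∎

**Proof of Corollary 3.4.** By Theorem 3.2(1), there are $\beta_0\le0.1$ and $n_0$ such that scores sufficiently close to optimal have $\mathrm{AUC}\le0.6$ whenever $\beta\le\beta_0$ and $b\ge n_0$. A bad arm outside the top $m$ lies below at least $m-b\ge8m/9$ good arms. So at least $0.3b$ bad arms lie in the top $m$.

If $\beta>\beta_0$, apply Theorem 3.3 with $a=\beta_0$, $k=K$ and $N=m$, enlarging $n_0$ if necessary. The sum $\sum_j|r_j-r_j^*|$ is exactly twice the number of bad arms in the top $m$. ∎
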